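# A short proof of Mannel's convergence criterion for the Broyden–like matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Mannel states that the updates of the Broyden–like method are summable, under a differentiability assumption, if the matrices are bounded and three sequences are summable. These are the changes of direction of the steps, the errors of the updated matrices along the steps, and the linearization errors. The theorem also transfers r-rates of convergence from these sequences to the updates. We derive all of its assertions from a single line that uses only the rank-one form of the update. The linearization errors and the smoothness of the equation do not enter, and one further line removes the boundedness assumption. As an application we show that summable changes of direction and summable linearization errors imply convergence of the matrices for all updating parameters in a compact subset of $(0,2)$, whether or not they tend to one.

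**Keywords** Broyden–like method · quasi-Newton methods · rank-one updates · convergence of Broyden–like matrices

**Mathematics Subject Classification (2010)** 49M15 · 65H10 · 90C53

## 1 Introduction

This note concerns the main result of Mannel's study [7] of the matrices $(B_k)$ in the Broyden–like method. Whether these matrices converge under the usual assumptions for superlinear convergence of the iterates is an old question, cf. [5, p. 306]. Theorem 2 of [7] gives a sufficient condition in terms of the directions of the steps. Our contributions are

- to prove both parts of [7, Theorem 2] by one estimate that needs no auxiliary result,
- to show that its hypotheses on differentiability, on the linearization errors and on the boundedness of $(B_k)$ can all be omitted,
- to deduce that, if the linearization errors and the changes of direction are summable, then $(B_k)$ converges for every admissible choice of the updating parameters.

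For $F:\mathbb{R}^n\to\mathbb{R}^n$ the method seeks a solution of $F(u)=0$ in the following way.

**Algorithm BL: Broyden–like method**

> **Input:** $u^0\in\mathbb{R}^n$, an invertible $B_0\in\mathbb{R}^{n\times n}$, and $0<\sigma_{\min}\le\sigma_{\max}<2$.
>
> For $k=0,1,2,\ldots$, as long as $F(u^k)\neq0$:
>
> 1. Determine $s^k$ from $B_ks^k=-F(u^k)$.
> 2. Put $u^{k+1}:=u^k+s^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
> 3. Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and put $B_{k+1}:=B_k+\sigma_k(y^k-B_ks^k)\dfrac{(s^k)^T}{\|s^k\|^2}$.

Broyden's method [1] is the case $(\sigma_k)\equiv1$.

Let us describe Mannel's criterion and its original proof. Let $\bar u$ be a root of $F$ and write $\hat s^k:=s^k/\|s^k\|$ and $E_k:=B_k-F'(\bar u)$. The criterion controls $\varepsilon_k:=\|B_{k+1}-B_k\|$ by three quantities: the distance $\zeta_k$ from $\hat s^{k+1}$ to $\{\pm\hat s^k\}$, the error $\eta_k:=\|E_{k+1}\hat s^k\|$, and the linearization error $R^k:=(y^k-F'(\bar u)s^k)/\|s^k\|$. The proof in [7] has two steps. First, [7, Lemma 2] expands the update around $F'(\bar u)$ to obtain

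$$\varepsilon_k\le\sigma_{\max}\|E_k\hat s^k\|+\sigma_{\max}\|R^k\|. \tag{1}$$

Second, $\|E_k\hat s^k\|$ is estimated by comparing $\hat s^k$ with $\pm\hat s^{k-1}$.

That proof is already short, and we keep Mannel's comparison of consecutive directions. Our simplification is to eliminate the first step. The update equals $E_{k+1}-E_k$ and attains its norm at $\hat s^k$, so the comparison can be applied to the update itself. This gives at once

$$\varepsilon_k\le\eta_k+\eta_{k-1}+\|E_k\|\,\zeta_{k-1},$$

without any computation involving $F$, $y^k$, $R^k$ or $\sigma_k$. Like the theorem in [7], our results are conditional: we do not prove that $(\zeta_k)$ is summable under the usual local assumptions.

We turn to related work. If the iterates converge to $\bar u$ and the steps are uniformly linearly independent, then under suitable smoothness assumptions $B_k\to F'(\bar u)$, cf. [10, Theorem 5.7] and [6]. For the symmetric rank-one update a result of this type is given in [3]. Without uniform linear independence, Mannel obtained convergence of $(B_k)$ for suitably initialized systems with at most one nonlinear equation [8] and, for Broyden's method, on a class of singular problems [9]. Convergence results for the matrices of rank-two methods can be found in [4, 12]. We know of no proof of [7, Theorem 2] other than the original one.

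Section 2 fixes the notation. Section 3 contains the theorem and its proof. Section 4 gives the application to arbitrary updating parameters, which is not needed for Mannel's theorem, and section 5 is a summary.

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. When we say that $(u^k)$ is generated by Algorithm BL, we mean that the algorithm produces an infinite sequence. Then $F(u^k)\ne0$, hence $s^k\neq0$, for all $k$.

**Definition 1** Let $(u^k)$ be generated by Algorithm BL and fix any $A\in\mathbb{R}^{n\times n}$. For $k\ge0$ put

$$\hat s^k:=\frac{s^k}{\|s^k\|},\qquad P_k:=\hat s^k(\hat s^k)^T,\qquad E_k:=B_k-A,\qquad R^k:=\frac{y^k-As^k}{\|s^k\|},$$

and

$$\varepsilon_k:=\|B_{k+1}-B_k\|,\qquad \eta_k:=\|E_{k+1}\hat s^k\|,\qquad \zeta_k:=\min\bigl\{\|\hat s^{k+1}-\hat s^k\|,\ \|\hat s^{k+1}+\hat s^k\|\bigr\}.$$

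### 2.2 The differentiability assumption

In [7] the matrix $A$ is $F'(\bar u)$, with $\bar u$ as in the following assumption. Among our results only Corollary 1 requires it.

**Assumption 1** *The mapping $F$ has a root $\bar u$, it is differentiable near $\bar u$, and there are $L,\alpha>0$ with $\|F'(u)-F'(\bar u)\|\le L\|u-\bar u\|^\alpha$ for all $u$ near $\bar u$.*

### 2.3 Rates of convergence

As usual, r-rates are understood as upper bounds. A sequence $(a_k)\subset[0,\infty)$ converges to zero

- *r-linearly* if $a_k=O(\theta^k)$ for some $\theta\in(0,1)$,
- *r-superlinearly* if $a_k=O(\theta^k)$ for every $\theta\in(0,1)$,
- *with r-order $p>1$* if $a_k=O(\theta^{p^k})$ for some $\theta\in(0,1)$.

Each of these properties implies summability. Each is preserved under sums, under multiplication by constants and under the shift from $(a_k)$ to $(a_{k-1})$. For the shift, note that $\theta^{k-1}=\theta^{-1}\theta^k$ and $\theta^{p^{k-1}}=(\theta^{1/p})^{p^k}$.

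In the convention of [11, Chapter 9], r-order at least $p$ means that the third property holds for every order in $(1,p)$. Theorem 1 therefore holds for that convention as well.

## 3 The sufficient condition for the convergence of the Broyden–like matrices

**Theorem 1** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ and $A\in\mathbb{R}^{n\times n}$ be arbitrary, and let $(u^k)$ be generated by Algorithm BL.*

*1) If $\sum_k\eta_k<\infty$ and $\sum_k\zeta_k<\infty$, then $\sum_k\varepsilon_k<\infty$. In particular, $(B_k)$ converges.*

*2) If $(\eta_k)$ and $(\zeta_k)$ both converge to zero r-linearly (r-superlinearly / with r-order $p>1$), then so does $(\varepsilon_k)$.*

Mannel's result [7, Theorem 2] is this statement for $A=F'(\bar u)$ under three additional hypotheses: Assumption 1 holds, $(B_k)$ is bounded, and $(\|R^k\|)$ is summable in 1) and has the respective rate in 2). The first paragraph of the following proof establishes his result in full.

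*Proof* Let $k\ge1$ and choose $t\in\{\pm\hat s^{k-1}\}$ with $\|\hat s^k-t\|=\zeta_{k-1}$. The update $B_{k+1}-B_k=E_{k+1}-E_k$ has the form $w(\hat s^k)^T$, so it attains its norm $\|w\|$ at $\hat s^k$. Therefore

$$\varepsilon_k=\bigl\|E_{k+1}\hat s^k-E_kt-E_k(\hat s^k-t)\bigr\|\le\eta_k+\eta_{k-1}+\|E_k\|\,\zeta_{k-1}. \tag{2}$$

If $(B_k)$ is bounded, this proves 1) and 2), since summability and the three rates are preserved under sums, constant multiples and shifts.

Boundedness is automatic. Indeed, $(E_{k+1}-E_k)(I-P_k)=0$, so $E_{k+1}=E_k(I-P_k)+E_{k+1}P_k$. Thus $\|E_{k+1}\|\le\|E_k\|+\eta_k$, and $(\eta_k)$ is summable in both parts. □

*Remark 1* The proof applies to any matrices $B_k$ and unit vectors $\hat s^k$ such that $B_{k+1}-B_k$ vanishes on the orthogonal complement of $\hat s^k$. Theorem 1 thus remains true for arbitrary real $\sigma_k$, for damped or inexact nonzero steps, and for perturbed $y^k$. The second paragraph of the proof is a version of the classical bounded deterioration argument, cf. [2].

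## 4 Application to arbitrary updating parameters

For Broyden's method the secant equation $B_{k+1}s^k=y^k$ gives $\eta_k=\|R^k\|$, so the hypothesis on $(\eta_k)$ is easy to check. For other parameters, [7, Lemma 1] verifies it from $\sum_k\|R^k\|<\infty$ and $\sum_k|1-\sigma_k|\,\|E_k\hat s^k\|<\infty$. The discussion before [7, Theorem 2] suggests that $\sigma_k$ has to approach $1$ quickly. The next result shows that for summability and for r-linear convergence no such restriction is needed.

**Theorem 2** *Let $F:\mathbb{R}^n\to\mathbb{R}^n$ and $A\in\mathbb{R}^{n\times n}$ be arbitrary, and let $(u^k)$ be generated by Algorithm BL with any $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$.*

*1) If $\sum_k\|R^k\|<\infty$ and $\sum_k\zeta_k<\infty$, then $\sum_k\eta_k<\infty$ and $\sum_k\varepsilon_k<\infty$.*

*2) If $(\|R^k\|)$ and $(\zeta_k)$ converge to zero r-linearly, then so do $(\eta_k)$ and $(\varepsilon_k)$.*

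*Proof* Since $y^k-B_ks^k=\|s^k\|(R^k-E_k\hat s^k)$, we have the standard error recursion, also used in [7],

$$E_{k+1}=E_k(I-\sigma_kP_k)+\sigma_kR^k(\hat s^k)^T. \tag{3}$$

From $0<\sigma_k<2$ we get $\|I-\sigma_kP_k\|\le1$. Hence, in both parts,

$$M:=\sup_k\|E_k\|\le\|E_0\|+2\sum_k\|R^k\|<\infty.$$

Put $q:=\max\{|1-\sigma_{\min}|,|1-\sigma_{\max}|\}<1$ and $c_k:=M\zeta_{k-1}+2\|R^k\|$ for $k\ge1$. We apply (3) to $\hat s^k$ and use $\|E_k\hat s^k\|\le\eta_{k-1}+M\zeta_{k-1}$, which follows as in (2). This yields

$$\eta_k\le q\|E_k\hat s^k\|+2\|R^k\|\le q\,\eta_{k-1}+c_k\qquad(k\ge1). \tag{4}$$

Choose $\tau\ge1$ such that $\tau q<1$ and $\sum_k\tau^kc_k<\infty$. In part 1) we take $\tau=1$, and in part 2) we take $\tau>1$ sufficiently close to $1$. Multiplying (4) by $\tau^k$ and summing, we find for every $K\ge1$

$$(1-\tau q)\sum_{k=0}^K\tau^k\eta_k\le\eta_0+\sum_{k=1}^\infty\tau^kc_k<\infty.$$

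Thus $(\eta_k)$ is summable in part 1) and $\eta_k=O(\tau^{-k})$ in part 2). The claims on $(\varepsilon_k)$ follow from Theorem 1. □

*Remark 2* Part 2) has no r-superlinear analogue. Take $n=1$, $F(u)=u$, $A=1$, $u^0=1$, $B_0=2$ and $(\sigma_k)\equiv\sigma\in(0,1)$. Then $B_k=1+(1-\sigma)^k$ and $u^{k+1}=(1-1/B_k)u^k\neq0$, so the algorithm does not terminate. We have $R^k=0$ and $\zeta_k=0$ for all $k$, whereas $\varepsilon_k=\sigma(1-\sigma)^k$.

Finally, we recover the criterion in the form announced in the introduction of [7], where the normalized steps approach a fixed line.

**Corollary 1** *Let Assumption 1 hold, let $(u^k)$ be generated by Algorithm BL with any $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$, and suppose that $\sum_k\|u^k-\bar u\|^\alpha<\infty$. If $\sum_k\zeta_k<\infty$, then $\sum_k\varepsilon_k<\infty$. In particular, $(B_k)$ converges if there is a unit vector $\bar s$ for which the numbers*

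$$\bar\zeta_k:=\min\bigl\{\|\hat s^k-\bar s\|,\ \|\hat s^k+\bar s\|\bigr\}$$

*are summable.*

*Proof* Take $A=F'(\bar u)$. Since $u^k\to\bar u$, for large $k$ the segment from $u^k$ to $u^{k+1}$ lies in a ball around $\bar u$ on which Assumption 1 applies. For these $k$ the mean value inequality for $u\mapsto F(u)-Au$ gives

$$\|R^k\|\le L\max\bigl\{\|u^k-\bar u\|^\alpha,\ \|u^{k+1}-\bar u\|^\alpha\bigr\}.$$

Hence $\sum_k\|R^k\|<\infty$, and Theorem 2 1) proves the first claim. The second follows from $\zeta_k\le\bar\zeta_k+\bar\zeta_{k+1}$. □

*Remark 3* The condition $\sum_k\|u^k-\bar u\|^\alpha<\infty$ holds whenever $(u^k)$ converges r-linearly to $\bar u$. The Jacobian $F'(\bar u)$ may be singular.

## 5 Summary

Both parts of [7, Theorem 2] follow from the single estimate (2), obtained by evaluating the rank-one update at the current direction. Only the hypotheses on $(\eta_k)$ and $(\zeta_k)$ are needed. For summability and r-linear convergence of the updates, the hypothesis on $(\eta_k)$ can be exchanged for the corresponding one on the linearization errors, for all parameters admitted by Algorithm BL. These results do not decide whether $\sum_k\zeta_k<\infty$ follows from the usual assumptions for superlinear convergence.
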